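\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Higher-order methods find local minimizers of difference of convex functions in smoothed polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Smoothed polynomial time for DC minimization}
\institute{}
\maketitle

\begin{abstract}
Worst-case bounds for difference of convex (DC) programming are polynomial in the inverse accuracy and concern only approximate stationarity. Faster rates rely on the Kur\-dy\-ka-Lojasiewicz property, whose constants are not controlled. We show that a small Gaussian perturbation of the linear term removes both limitations. If the two components have Lipschitz Hessians, a randomized variant of the higher-order DC algorithm finds, with high probability, a point within distance $\epsilon$ of a strict local minimizer of the perturbed function. The number of iterations is a fixed polynomial in the problem parameters plus $\mathcal{O}(\log\log(1/\epsilon))$, with no exponential dependence on the dimension. The algorithm takes one cubic regularized Newton step for each perturbation along a random path that ends at the given one. The same scheme is polynomial for nonsmooth concave minimization over a box. It is quasi-polynomial for smooth objectives with bounds or an $\ell_1$ term, including all box-constrained quadratic programs. Second-order smoothness is essential: with only Lipschitz gradients, every algorithm needs $2^{\Omega(\sqrt n)}$ evaluations in dimension $n$, whatever the perturbation.
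\end{abstract}

\section{Introduction}
We study the computation of local minimizers of a difference of convex (DC) function whose linear coefficients carry a small random error:
\begin{equation}\label{eq:problem}
\min_{x\in\rset^n} F_v(x):=F(x)-\langle v,x\rangle,\qquad F:=f+\psi-g,\qquad v\sim\mathcal N(0,\sigma^2I_n).
\end{equation}
Here $f$ and $g$ are convex, and $\psi$ is proper, lower semicontinuous and convex. An adversary chooses $F$. Then the \emph{tilt} $v$ is drawn and given to the algorithm. This is the model of smoothed analysis \cite{SpiTen}, with only $n$ coefficients perturbed.

\medskip
\noindent The classical method for such problems is the DC algorithm \cite{PhaLe}, whose worst-case rate is that of steepest descent \cite{AbbKleZam,GraToi}. Necoara \cite{Nec} proposed a higher-order DC algorithm (HO-DC), which replaces $f$ and $g$ by regularized Taylor models of orders $p$ and $q$. For $p=q$ it finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-(p+1)/p})$ iterations, and no method does better in the worst case \cite{Car}. High accuracy also meets computational barriers. Finding a KKT point of a quadratic over a box is CLS-complete \cite{Fea}, and approaching a local minimizer of a quadratic over a polytope is NP-hard \cite{AhmZha}. Faster rates hold under the Kurdyka-Lojasiewicz (KL) property \cite{LeHuyPha,Nec,Niu} or the strict saddle property \cite{Ge}, but the size of the problem does not bound the constants in these assumptions.

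\medskip
\noindent A generic tilt is known to remove degeneracy \cite{DruIofLew,DruLew}, but this does not give an efficient algorithm. There may be exponentially many stationary points, and quantitative Morse theory \cite{YomCom} guarantees at all of them only a curvature that is exponentially small in $n$. Global minimizers of perturbed problems are much better behaved, which underlies the results of Beier and V\"ocking \cite{BeiVoc} in discrete optimization, but local methods do not find them. Cortild and Cartis \cite{CorCar} recently obtained smoothed bounds for convex functions. Random perturbations of the iterates give asymptotic directional stationarity in DC programming \cite{FenYua}. \emph{We know of no previous algorithm for general smooth nonconvex problems of the form \eqref{eq:problem} whose complexity is polynomial in $n$, $1/\sigma$ and $\log(1/\epsilon)$, even for finding stationary points.}

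\medskip
\noindent\textit{Contributions.} Let $\Delta$ be the expected initial gap, defined in \eqref{eq:Delta} below, and let $\alpha\in(0,1)$ be a failure probability.

(i) We introduce a DC algorithm with a \emph{moving tilt}, called MT-DC. Suppose that $\psi=0$ and that the Hessian of $f-g$ is $M$-Lipschitz. With probability at least $1-\alpha$, MT-DC followed by Newton's method comes within distance $\epsilon$ of a nondegenerate local minimizer of $F_v$ after
\[
\mathcal O\Big(1+\frac{\Delta^4M^2}{\alpha^4\sigma^6}+\log\log\Big(4+\frac{\sqrt{\sigma/M}}{\epsilon}\Big)\Big)
\]
iterations (Theorem \ref{th:smooth}). The hidden constant is absolute, and no KL or strict saddle property is assumed. Success can be tested, which leads to an adaptive variant (Theorem \ref{th:adaptive}).

(ii) We treat two nonsmooth classes. For an arbitrary convex $g$ and $f=0$, we find an exact local minimizer over a box, and over more general polytopes, in polynomially many iterations (Theorem \ref{th:concave}). For smooth $f,g$ and separable piecewise linear $\psi$, the bound is quasi-polynomial (Theorem \ref{th:box}). This class contains the CLS-complete problem of \cite{Fea}.

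(iii) We prove that (i) fails if $f$ and $g$ only have Lipschitz gradients. In that case $2^{\Omega(\sqrt n)}$ evaluations are needed to come within distance one of a local minimizer, for any tilt (Theorem \ref{th:lower}). So the step from first-order to second-order smoothness changes the smoothed complexity from superpolynomial to polynomial.

\medskip
\noindent The proof of (i) compares two exponents. A random change of size $s$ in the tilt raises the objective by $\mathcal O(s^2)$ on average, however the current point was found. At a degenerate point, one cubic step responds to that change with a decrease of order $s^{3/2}$. Since the objective is bounded below, degenerate points can be visited only rarely.

\medskip
\noindent Some ingredients have precedents. Paths of random instances with a common law are central to the work on Smale's 17th problem \cite{BelPar,BurCuc}. There one complex zero is followed continuously, whereas real local minimizers disappear along the path. Correlated Gaussian instances are used in \cite{HuaSel} to prove hardness of finding strongly stable optima of spin glasses. Random walk perturbations stabilize global minimizers in online learning \cite{DevLugNeu}. Our lower bound uses the sequential revelation argument of \cite{Car}.

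\section{Notations and preliminaries}
We use the Euclidean norm for vectors and the spectral norm for matrices. For an index set $I$, we write $x_I$ for a subvector and $H_{II}$ for a principal submatrix. We put $\phi=f-g$. Iterations are counted in exact arithmetic, and ties are broken by fixed measurable rules. If $\nabla^2\phi$ is $M$-Lipschitz, then
\begin{equation}\label{eq:taylor}
\phi(x+d)\le\phi(x)+\langle\nabla\phi(x),d\rangle+\tfrac12\langle\nabla^2\phi(x)d,d\rangle+\tfrac M6\|d\|^3 .
\end{equation}
For a real Gaussian variable $Y$ with any mean and standard deviation $s$,
\begin{equation}\label{eq:gauss}
\E|Y|\ge\sqrt{2/\pi}\,s\ge0.797\,s .
\end{equation}
We also need the following form of the Newton-Kantorovich theorem.

\begin{lemma}\label{lem:newton}
Let $\varphi$ have an $M$-Lipschitz Hessian on the ball with center $y_0$ and radius $6\beta/5$. Suppose that $\nabla^2\varphi(y_0)\succeq\lambda I$ with $\lambda>0$, and that
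\[
\|\nabla^2\varphi(y_0)^{-1}\nabla\varphi(y_0)\|\le\beta\le\lambda/(4M).
\]
Then the Newton iterates $y_j$ stay in this ball and converge to a point $x^*$ with $\nabla\varphi(x^*)=0$ and $\nabla^2\varphi(x^*)\succeq0.7\lambda I$. Moreover, $\|y_j-x^*\|\le5\beta\,4^{-2^j}$.
\end{lemma}
\begin{proof}
Put $\beta_j=\|y_{j+1}-y_j\|$, $\lambda_0=\lambda$, $\lambda_{j+1}=\lambda_j-M\beta_j$ and $\omega_j=M\beta_j/\lambda_j$. Inductively, $\nabla^2\varphi(y_j)\succeq\lambda_jI$ and $\|\nabla\varphi(y_{j+1})\|\le M\beta_j^2/2$. When $\omega_j\le1/4$, this gives
\[
\beta_{j+1}\le\frac{\omega_j\beta_j}{2(1-\omega_j)}\le\frac23\omega_j\beta_j\le\frac{\beta_j}{6},\qquad
\omega_{j+1}\le\frac{\omega_j^2}{2(1-\omega_j)^2}\le\omega_j^2 .
\]
Hence $\omega_j\le4^{-2^j}$, $\beta_j\le\beta\,4^{1-2^j}$ and $\sum_{i\ge j}\beta_i\le6\beta_j/5$. All claims follow. \qed
\end{proof}

\section{Higher-order DC algorithm with a moving tilt}
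After a translation, the starting point is $0\in\dom\psi$. The initial gap for a tilt $w$ is
\[
G(w):=F(0)-\inf_xF_w(x)=\sup_x\{\langle w,x\rangle-F(x)+F(0)\}.
\]
This is a nonnegative convex function of $w$.

\begin{assumption}\label{as:gap}
The following expected gap is finite:
\begin{equation}\label{eq:Delta}
\Delta:=\E\,G(2v)<\infty .
\end{equation}
\end{assumption}

\noindent If $\dom\psi$ lies in the ball of radius $R$ about $0$, then $\Delta\le G(0)+2\sigma\sqrt nR$. If $F(x)\ge F(0)-c+\frac\mu2\|x\|^2$ for all $x$, then $\Delta\le c+2\sigma^2n/\mu$. Under Assumption \ref{as:gap}, the convex function $G$ is finite everywhere. Also $\E\,G(v)\le\Delta$ by Jensen's inequality, because $2v$ has the law of $v$ plus an independent centered vector.

\begin{center}
\fbox{\parbox{11.4cm}{
\textbf{Algorithm MT-DC}

\smallskip
Given $v$, $\sigma$ and an integer $T\ge1$, set $\rho=\sqrt{1-1/T}$ and $s=\sigma/\sqrt T$.
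\begin{enumerate}
\item Draw $N$ uniformly from $\{T+1,\dots,2T\}$. Set $v_N=v$ and
\[ v_{k-1}=\rho v_k+s\,\xi_k,\qquad k=N,\dots,1, \]
with independent $\xi_k\sim\mathcal N(0,I_n)$.
\item Set $x_0=0$. For $k=0,\dots,N-1$, compute from $x_0,\dots,x_k$ and $v_k$ a finite set $\mathcal C_k$ of trial points containing $0$ and $x_k$, and choose
\[ x_{k+1}\in\arg\min\{F_{v_k}(y):y\in\mathcal C_k\}. \]
\item Return $x_N$.
\end{enumerate}}}
\end{center}

\noindent For smooth problems there is only one further trial point, the HO-DC step of \cite{Nec} with $p=q=2$. That is, $\mathcal C_k=\{0,x_k,x_k+d_k\}$, where $d_k$ minimizes
\begin{equation}\label{eq:cubic}
m_k(d):=\langle\nabla\phi(x_k)-v_k,d\rangle+\tfrac12\langle\nabla^2\phi(x_k)d,d\rangle+\tfrac M6\|d\|^3 .
\end{equation}
A global minimizer of \eqref{eq:cubic} is obtained from a convex problem in one variable \cite{NesPol}. Other trial sets are used in Section \ref{sec:nonsmooth}.

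\medskip
\noindent The algorithm generates the tilts backward, but we analyze them forward. Given $N$, the vectors $v_0,\dots,v_N$ are jointly Gaussian and centered, with $\E[v_iv_j^T]=\sigma^2\rho^{|i-j|}I_n$. We may therefore regard them as the beginning of an infinite stationary Gaussian Markov chain that is independent of $N$, and let step 2 run forever. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $v_0,\dots,v_k$. Then $x_{k+1}$ is $\mathcal F_k$-measurable, and for $\tau\ge1$,
\begin{equation}\label{eq:fresh}
v_{k+\tau}-\rho^\tau v_k\sim\mathcal N(0,s_\tau^2I_n)\ \text{ is independent of }\mathcal F_k,
\end{equation}
where $s_\tau^2=\sigma^2(1-\rho^{2\tau})$. We have $s_1=s$ and $1-\rho^\tau\le\tau/T$. For $\tau\le T$ we also have $s_\tau^2\ge\tau s^2/2$. Probabilities refer to $v$ and the internal randomness together.

\section{Convergence analysis for MT-DC algorithm}
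We first bound the decrease $D_k:=F_{v_k}(x_k)-F_{v_k}(x_{k+1})\ge0$ at the random index $N$. This bound uses neither smoothness nor convexity. Put
\[
\Phi_k:=\E\,F_{v_k}(x_{k+1})-F(0).
\]

\begin{lemma}\label{lem:mean}
Let Assumption \ref{as:gap} hold. For any choice of trial sets we have $-\Delta\le\Phi_k\le0$ and
\begin{equation}\label{eq:cost}
\E\,F_{v_{k+\tau}}(x_{k+1})-F(0)\le\Phi_k+\tau\Delta/T\qquad\forall k\ge0,\ \tau\ge1 .
\end{equation}
Consequently,
\begin{equation}\label{eq:mean}
\E\,D_N\le2\Delta/T=2\Delta s^2/\sigma^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $x=x_{k+1}$. Since $0\in\mathcal C_k$, we have $-G(v_k)\le F_{v_k}(x)-F(0)\le0$. This gives the bounds on $\Phi_k$, and also
\begin{align*}
\langle v_k,x\rangle&=F_{v_k}(x)-F_{2v_k}(x)\le G(2v_k),\\
-\langle v_k,x\rangle&=F_{v_k}(x)-F(x)\le G(0).
\end{align*}
For every fixed $w$ it follows that
\[
\langle w,x\rangle\le G(w)+F(x)-F(0)\le G(w)+G(2v_k).
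\]
Thus $x$ and $\langle v_k,x\rangle$ are integrable. Now
\[
F_{v_{k+\tau}}(x)=F_{v_k}(x)+(1-\rho^\tau)\langle v_k,x\rangle-\langle v_{k+\tau}-\rho^\tau v_k,x\rangle .
\]
The last term has mean zero by \eqref{eq:fresh}, and the middle term has mean at most $\tau\Delta/T$. This proves \eqref{eq:cost}. With $\tau=1$ we get $\E D_k\le\Phi_{k-1}-\Phi_k+\Delta/T$. Averaging over $k=T+1,\dots,2T$ gives \eqref{eq:mean}. \qed
\end{proof}

\noindent We can now prove the main result. Define
\begin{equation}\label{eq:param}
\Lambda=\frac{\Delta\sqrt M}{\sigma^{3/2}},\qquad r=\frac12\sqrt{\frac sM},\qquad\lambda=2\sqrt{Ms},
\end{equation}
and consider the test
\begin{equation}\label{eq:test}
\nabla^2\phi(x)\succeq\lambda I_n\quad\text{and}\quad\|\nabla^2\phi(x)^{-1}(\nabla\phi(x)-v)\|\le r .
\end{equation}

\begin{theorem}\label{th:smooth}
Let Assumption \ref{as:gap} hold, let $\psi=0$, and let $\nabla^2\phi$ be $M$-Lipschitz on $\rset^n$. Run MT-DC with the step \eqref{eq:cubic}. Then:
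\begin{enumerate}
\item The output $x_N$ passes the test \eqref{eq:test} with probability at least $1-16\Lambda T^{-1/4}$.
\item If it passes, Newton's method for $F_v$ started at $y_0=x_N$ converges to a strict local minimizer $x^*$ of $F_v$, with
\[
\nabla^2F_v(x^*)\succeq0.7\lambda I_n,\qquad\|y_j-x^*\|\le\tfrac52\sqrt{\sigma/M}\;4^{-2^j}\quad\forall j\ge0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:param} we have $r=\lambda/(4M)$, $\lambda r=s$ and $Mr^3/6=sr/24$. The second statement is Lemma \ref{lem:newton} with $\beta=r$.

For the first, fix $k\ge1$ and write $H=\nabla^2\phi(x_k)$ and $a=\nabla\phi(x_k)-v_k$. By \eqref{eq:taylor}, $D_k\ge-m_k(d)$ for every $d$. The test can fail for the pair $(x_k,v_k)$ in two disjoint ways.

\smallskip\noindent\textit{Case 1: $\lambda_{\min}(H)<\lambda$.} This event and a corresponding unit eigenvector $u$ are $\mathcal F_{k-1}$-measurable. The better of the choices $d=\pm ru$ gives
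\[
D_k\ge r|\langle a,u\rangle|-\tfrac12sr-\tfrac1{24}sr .
\]
Given $\mathcal F_{k-1}$, the variable $\langle a,u\rangle$ is Gaussian with standard deviation $s$. By \eqref{eq:gauss}, on this event
\[
\E[D_k\mid\mathcal F_{k-1}]\ge(0.797-\tfrac{13}{24})\,sr\ge sr/4 .
\]

\noindent\textit{Case 2: $H\succeq\lambda I_n$, but $e=-H^{-1}a$ has norm greater than $r$.} Take $d=te$ with $t=r/\|e\|<1$. Then
\[
D_k\ge\Big(t-\frac{t^2}2\Big)\langle He,e\rangle-\frac{sr}{24}\ge\frac{\lambda r\|e\|}2-\frac{sr}{24}\ge\frac{sr}4 .
\]

\noindent Since $D_k\ge0$ always, $\E D_k$ is at least $sr/4$ times the probability that $(x_k,v_k)$ fails the test. We average over $k$, recall that $v_N=v$, and apply \eqref{eq:mean}:
\[
\Prob(x_N\text{ fails \eqref{eq:test}})\le\frac{4}{sr}\cdot\frac{2\Delta}{T}=\frac{16\Delta\sqrt M}{s^{3/2}T}=16\Lambda T^{-1/4}.
\]
This completes the proof. \qed
\end{proof}

\noindent The choice $T=\lceil(16\Lambda/\alpha)^4\rceil$ gives the bound in the introduction. Up to a constant, $\Lambda$ is the classical bound of \cite{NesPol} for reaching gradient norm $\sigma$ from a gap $\Delta$. So a fixed power of the effort needed for accuracy $\sigma$ suffices to locate a true local minimizer. The proof compares $d_k$ only with $\pm ru$ and the truncated Newton step, so these three trial steps can replace the exact solution of \eqref{eq:cubic}.

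\section{Convergence analysis for MT-DC algorithm with nonsmooth terms}\label{sec:nonsmooth}
We begin with concave minimization, where $g$ need not be differentiable.

\begin{theorem}\label{th:concave}
Let $f=0$, let $g$ be a finite convex function, and let $\psi$ be the indicator function of a polytope with vertex $0$. Suppose that every vertex has at most $m$ neighbors and every edge has length at least $\ell$. Let $\mathcal C_k$ consist of $0$, $x_k$ and the neighbors of $x_k$. Then $x_N$ is a strict local minimizer of $F_v$ with probability at least
\[
1-2\Big(\frac{m\Delta}{\sigma\ell}\Big)^{1/2}T^{-1/4}.
\]
\end{theorem}
\begin{proof}
Near a vertex, the polytope coincides with the convex hull of that vertex and its neighbors. By concavity, a vertex that is strictly better than its neighbors is a strict local minimizer.

Given $\mathcal F_{k-1}$, the gain $F_{v_k}(x_k)-F_{v_k}(y)$ at a neighbor $y$ is Gaussian with standard deviation at least $s\ell$. So for $\eta>0$ it lies in $[0,\eta s\ell]$ with probability at most $\eta/2$. If some gain exceeds $\eta s\ell$, so does $D_k$. By Markov's inequality and \eqref{eq:mean}, some gain at $k=N$ is nonnegative with probability at most
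\[
\frac{m\eta}2+\frac{2\Delta}{\eta\sigma\ell\sqrt T}.
\]
Minimizing over $\eta$ gives the result. \qed
\end{proof}

\noindent For the unit box, $m=n$ and $\ell=1$. The second paragraph of the proof applies to any finite set with prescribed neighborhoods. For example, it yields a locally maximal cut of any graph with bounded, Gaussian-perturbed edge weights in polynomial time with high probability. For comparison, the bound of \cite{EtsRog} for the standard flip method is quasi-polynomial.

\medskip
\noindent We turn to composite problems, with bounds or $\ell_1$ penalties as the main examples. A \emph{kink} of a univariate piecewise linear function is a point where its slope changes or a finite endpoint of its domain.

\begin{assumption}\label{as:box}
The function $\psi$ is a sum of univariate closed convex piecewise linear functions $\psi_i$, one for each coordinate, with at most $b\ge1$ kinks each. On $\dom\psi$ we have $\|\nabla^2\phi\|\le1$, and $\nabla^2\phi$ is $1$-Lipschitz.
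\end{assumption}

\noindent The two unit bounds are a normalization, obtained by dividing $F$, $v$ and $\sigma$ by a common constant. Let $\pi$ be the proximal map of $\psi$. Each component $\pi_i$ is piecewise linear, with a set $B_i$ of at most $2b$ breakpoints and two kinds of pieces. On a \emph{flat} piece $c+\partial\psi_i(c)$, it equals the kink $c$. On a \emph{free} piece, it is a translation $t\mapsto t-\gamma_i$ onto an interval where $\psi_i$ has slope $\gamma_i$. Put
\[
z(x,w)=x-\nabla\phi(x)+w,\qquad z_k=z(x_k,v_k).
\]
The new difficulty is strict complementarity: all coordinates of $z_N$ must stay away from the breakpoints. A coordinate near a breakpoint need not produce a large decrease, so \eqref{eq:mean} does not exclude it. We will use instead the following bound on the movement of the iterates.

\begin{lemma}\label{lem:move}
Let Assumption \ref{as:gap} hold, and let $\mathcal C_k$ contain $x_0,\dots,x_k$ for all $k$. Then
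\[
\E\|x_N-x_{N-\tau}\|\le11\,\Delta\,s\sqrt\tau/\sigma^2\qquad\forall\,1\le\tau\le T .
\]
\end{lemma}
\begin{proof}
Fix $k>T$, and put $j=k-1+\tau$, $Y=F_{v_j}(x_k)$ and $Y'=F_{v_j}(x_{k-\tau})$. Both points belong to $\mathcal C_j$, so
\[
|Y-Y'|=Y+Y'-2\min(Y,Y')\le Y+Y'-2F_{v_j}(x_{j+1}).
\]
Given $\mathcal F_{k-1}$, the variable $Y-Y'$ is Gaussian with standard deviation $s_\tau\|x_k-x_{k-\tau}\|$. Using \eqref{eq:gauss} on the left and \eqref{eq:cost} twice on the right, we obtain
\[
\sqrt{2/\pi}\,s_\tau\,\E\|x_k-x_{k-\tau}\|\le\Phi_{k-1}+\Phi_{k-1-\tau}-2\Phi_{k-1+\tau}+3\tau\Delta/T .
\]
Since $-\Delta\le\Phi_i\le0$, telescoping shows that the right side has average at most $6\tau\Delta/T$ over $k=T+1,\dots,2T$. It remains to use $s_\tau\ge s\sqrt{\tau/2}$ and $T=\sigma^2/s^2$. \qed
\end{proof}

\noindent For the rest of this section we use the following parameters, which we have not tried to optimize:
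\begin{align*}
&K=\lceil100\max\{n,b,\sigma,\Delta/\sigma^2,1/\alpha\}\rceil,\qquad J=\lfloor\log_2n\rfloor+1,\\
&T=K^{36(J+2)},\qquad\lambda=K^{-2},\qquad r=K^2s .
\end{align*}
Let $I_k$ be the set of coordinates in which $x_k$ is at distance greater than $r$ from all kinks. Let $u_k$ be a unit eigenvector for the least eigenvalue of $\nabla^2\phi(x_k)_{I_kI_k}$, extended by zeros, with $u_k=0$ if $I_k=\emptyset$. Take
\begin{equation}\label{eq:trial}
\mathcal C_k=\{x_0,\dots,x_k,\ \pi(z_k),\ x_k+ru_k,\ x_k-ru_k\}.
\end{equation}

\begin{theorem}\label{th:box}
Let Assumptions \ref{as:gap} and \ref{as:box} hold. MT-DC with the trial sets \eqref{eq:trial} takes $K^{\mathcal O(1+\log n)}$ iterations, and with probability at least $1-\alpha$ the following holds. Start from $y_0=\pi(z_N)$, fix the coordinates that lie at kinks, and apply Newton's method to $F_v$ in the others. Then the iterates converge to a strict local minimizer $x^*$ of $F_v$, and $\|y_j-x^*\|\le4^{-2^j}$. If $\phi$ is quadratic, then $y_1=x^*$.
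\end{theorem}
\begin{proof}
For $0\le j\le J+1$, define the scales $\ell_j=\sigma K^{-18(j+1)}$, the integer lags $\tau_j=\ell_j^2/s^2\le T$ and the margins $\delta_j=3K^3\ell_j$. Note that $s=\ell_{J+1}$ and $\ell_0\le K^{-17}$.

\smallskip\noindent\textit{Step 1: three likely events.} Let $\mathcal E$ be the event that
\begin{align}
&\|x_N-x_{N-\tau_j}\|+\|z_N-z_{N-\tau_j}\|\le K^3\ell_j\qquad\forall\,0\le j<J,\label{eq:E1}\\
&\|x_N-\pi(z_N)\|\le Ks,\label{eq:E2}\\
&\nabla^2\phi(x_N)_{I_NI_N}\text{ has no eigenvalue below }\lambda.\label{eq:E3}
\end{align}
We show that each line fails with probability at most $1/K$.

The map $z$ is $2$-Lipschitz in $x$, and $\E\|v_N-v_{N-\tau_j}\|^2\le2n\ell_j^2$. By Lemma \ref{lem:move}, the left side of \eqref{eq:E1} has mean at most $(33\Delta/\sigma^2+\sqrt{2n})\ell_j\le K\ell_j$. So \eqref{eq:E1} fails with probability at most $JK^{-2}\le1/K$.

The proximal gradient inequality gives $D_k\ge\frac12\|x_k-\pi(z_k)\|^2$. By \eqref{eq:mean}, \eqref{eq:E2} fails with probability at most $4\Delta/(\sigma K)^2\le1/K$.

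For \eqref{eq:E3}, note that $\psi$ is affine on the segment between $x_k\pm ru_k$, that $\lambda r=s$, and that $r\le\lambda$. As in Case 1 of Theorem \ref{th:smooth}, an eigenvalue below $\lambda$ implies
\[
\E[D_k\mid\mathcal F_{k-1}]\ge(0.797-\tfrac12-\tfrac16)\,sr\ge K^2s^2/8 .
\]
By \eqref{eq:mean}, \eqref{eq:E3} fails with probability at most $16\Delta/(\sigma K)^2\le1/K$.

\smallskip\noindent\textit{Step 2: each scale halves the number of degenerate coordinates.} Let
\[
S_j=\{i:\dist((z_N)_i,B_i)\le\delta_j\}.
\]
We claim that
\begin{equation}\label{eq:halve}
\Prob\big(\mathcal E\text{ holds and }|S_{j+1}|>|S_j|/2\big)\le K^{-2}\qquad\forall\,0\le j<J .
\end{equation}
Write $\ell=\ell_j$, $\tau=\tau_j$ and $\delta=\delta_{j+1}$. Condition on $N=k$ and on $\mathcal F_{k-\tau}$. This fixes $\bar x=x_{k-\tau}$, $\bar z=z_{k-\tau}$ and the set
\[
S=\{i:\dist(\bar z_i,B_i)\le2K^3\ell\}.
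\]
Split the other coordinates into $I$ and $A$, according to whether $\bar z_i$ lies in a free or a flat piece. Condition also on $(v_k)_{I\cup A}$. By \eqref{eq:fresh}, the coordinates of $(v_k)_S$ are still independent Gaussians, each with density at most $1/\ell$.

On $\mathcal E$, each $(z_k)_i$ with $i\notin S$ lies in the same piece as $\bar z_i$, at distance greater than $K^3\ell$ from $B_i$. Together with \eqref{eq:E1} and \eqref{eq:E2}, this gives $S_{j+1}\subseteq S\subseteq S_j$ and $I\subseteq I_k$. In particular, we may assume that $m:=|S|\ge1$.

Call a pair $(x,w)$ \emph{admissible} if $x\in\dom\psi$, $w_{I\cup A}=(v_k)_{I\cup A}$, and the following hold with $z=z(x,w)$:
\begin{itemize}
\item $\|x-\bar x\|+\|z-\bar z\|\le K^3\ell$ and $\|x-\pi(z)\|\le\delta$;
\item $\nabla^2\phi(x)_{II}$ has no eigenvalue below $\lambda$;
\item $\dist(z_i,B_i)\le\delta$ for at least half of the indices $i\in S$.
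\end{itemize}
On the event in \eqref{eq:halve}, the pair $(x_k,v_k)$ is admissible. We now cover the possible values of $w_S$ by a few small cubes.

Take two admissible pairs $(x,w)$ and $(x',w')$ with $\|z_S-z'_S\|_\infty\le2\delta$, and let $d=x-x'$. The map $\pi$ is nonexpansive in each coordinate and $\pi(z)_A=\pi(z')_A$. Hence
\[
\|d_{A\cup S}\|\le2\sqrt n\,\delta+2\delta\le4\sqrt n\,\delta .
\]
On the free pieces, $(x-\pi(z))_I=\nabla\phi(x)_I-w_I+\gamma_I$, with the same $w_I$ and $\gamma_I$ for both pairs. Thus $\|(\bar Hd)_I\|\le2\delta$, where $\bar H$ is the average of $\nabla^2\phi$ over $[x',x]$. The eigenvalues of $\bar H_{II}$ are at least $\lambda-2K^3\ell\ge\lambda/2$, and $\|\bar H\|\le1$. It follows that $\|d_I\|\le12\sqrt n\,\delta/\lambda$ and $\|d\|\le16\sqrt nK^2\delta$. Since $w=z-x+\nabla\phi(x)$, we conclude that
\begin{equation}\label{eq:lip}
\|w_S-w'_S\|\le2\sqrt n\,\delta+2\|d\|\le K^3\delta .
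\end{equation}

The vectors $z_S$ of admissible pairs can be covered by at most $2^m(2b)^mK^{9m}$ cubes of side $2\delta$. Indeed, we choose which coordinates are near breakpoints, then a breakpoint for each of them, and then one of $\lceil K^3\ell/\delta\rceil\le K^{18}$ intervals for each of the at most $m/2$ others. By \eqref{eq:lip}, the vectors $w_S$ belonging to one such cube lie in a cube of side $2K^3\delta=6K^{-12}\ell$. The conditional probability of the event in \eqref{eq:halve} is therefore at most
\[
(4bK^9)^m(6K^{-12})^m=(24bK^{-3})^m\le K^{-2}.
\]
This proves the claim.

\smallskip\noindent\textit{Step 3: local convergence.} With probability at least $1-3/K-JK^{-2}\ge1-\alpha$, the event $\mathcal E$ holds and $|S_J|\le n2^{-J}<1$. Then every coordinate of $z_N$ is at distance greater than $\delta_J=3K^{21}s$ from the breakpoints. Let $I$ and $A$ now be the free and flat coordinates of $z_N$. By \eqref{eq:E2}, $I\subseteq I_N$.

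Fix $y_A=(y_0)_A$ and consider $\varphi(y_I)=\phi(y)+\langle\gamma_I-v_I,y_I\rangle$. Within distance $\delta_J$ of $y_0$, this function differs from $F_v$ by a constant. By \eqref{eq:E2} and \eqref{eq:E3}, its gradient at $y_0$ has norm at most $2Ks$, and its Hessian there has no eigenvalue below $\lambda/2$. Lemma \ref{lem:newton} applies with $M=1$, curvature $\lambda/2$ and $\beta=4K^3s$. It gives a limit $x^*$ with the stated rate and with $\|x^*-x_N\|\le6K^3s$. (If $I=\emptyset$, take $x^*=y_0$.)

It follows that $\|z(x^*,v)-z_N\|<\delta_J$. So for $i\in A$, the $i$th entry of $v-\nabla\phi(x^*)$ lies in the interior of $\partial\psi_i(x^*_i)$. For some $c>0$ and all small $d$, we thus have
\[
F_v(x^*+d)-F_v(x^*)\ge c\|d_A\|+\tfrac12\langle\nabla^2\phi(x^*)d,d\rangle-\tfrac16\|d\|^3 .
\]
Since $\nabla^2\phi(x^*)_{II}\succ0$, the right side is positive for small $d\ne0$. Finally, Newton's method minimizes a strictly convex quadratic in one step. \qed
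\end{proof}

\section{A lower bound under first-order smoothness}
We now show that the Lipschitz bound on the Hessian in Theorem \ref{th:smooth} cannot be replaced by one on the gradient. A tilt does not change the Hessian, so it suffices to hide all points where the Hessian is positive semidefinite.

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ with the following property. For $m\ge2$ and $n=100m^2$, there is a distribution of functions $F=f-g$ on $\rset^n$ such that:
\begin{enumerate}
\item We have $g(x)=\frac{Cm}2\|x\|^2$, the function $f$ is convex and $C^\infty$ with a $2Cm$-Lipschitz gradient, and $\frac12\|x\|^2-Cm\le F(x)\le\frac12\|x\|^2$. In particular, $\Delta\le Cm+2\sigma^2n$.
\item Let a randomized algorithm evaluate $f$, $g$ and all their derivatives at no more than $2^m$ points. With probability at least $1-4^{1-m}$, its output is at distance greater than $1$ from every local minimizer of every $F_w$, $w\in\rset^n$.
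\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Step 1: keys.} Put $d=50m$. Extend $4t(1-t)$ periodically from $[0,1]$, and convolve it with a smooth probability density supported in $[-0.01,0.01]$. The resulting function $\omega$ takes values in $[0,1]$, has mean $2/3$ and satisfies $|\omega'|\le4$. We have $\omega''(t)=-8$ if $\dist(t,\mathbb Z)\ge0.01$, and $\omega(t)\le0.08$ otherwise.

The \emph{score} of $y\in\rset^d$ for a \emph{key} $\kappa\in[0,1]^d$ at scale $r$ is
\[
t_\kappa(y)=\frac1d\sum_{i=1}^d\omega(y_i/r-\kappa_i).
\]
For any smooth univariate function $q$ we have
\begin{equation}\label{eq:neg}
t_\kappa(y)>0.1,\quad q'(t_\kappa(y))\ge r^2\quad\Longrightarrow\quad\lambda_{\min}\big(\nabla^2(q\circ t_\kappa)(y)\big)\le-8/d .
\end{equation}
Indeed, since $0.08+1/d\le0.1$, at least two coordinates satisfy $\omega''=-8$. Their span contains a unit vector orthogonal to $\nabla t_\kappa(y)$. Along this vector the second derivative of $q\circ t_\kappa$ equals $-8q'/(dr^2)$.

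\smallskip\noindent\textit{Step 2: construction.} Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0.2]$ and $0$ on $[0.3,\infty)$. Fix a smooth nondecreasing $\eta$ with values in $[-1,0]$, such that $\eta'\ge1$ on $[0.2,0.3]$ and $\eta=0$ on $[0.4,\infty)$. Put $c=1+2\|\chi'\|_\infty$ and $r_l^2=(c+2)^{l-m}$. Split $x\in\rset^n$ into blocks $y_l,y_l'\in\rset^d$ for $l=1,\dots,m$.

An instance of level $l$ is a pair of functions $(P_l,Q_l)$ of the blocks of levels at most $l$. At level $0$ it is the pair $(0,1)$. At level $l\ge1$, take instances $(P^-,Q^-)$ and $(P^+,Q^+)$ of level $l-1$ and uniform keys $\kappa,\kappa'$, all independent. With the scores $t=t_\kappa(y_l)$ and $t'=t_{\kappa'}(y_l')$ at scale $r_l$, set
\begin{align*}
P_l={}&(1-\chi(t))\big[P^--r_l^2(1-t)Q^-\big]\\
&+\chi(t)\big[P^+-r_l^2(1-t')Q^+\big]+c\,r_l^2\,\eta(t),\\
Q_l={}&\chi(t').
\end{align*}
By induction, both brackets lie in $[-2r_l^2,0]$, and $P_l\in[-(c+2)r_l^2,0]$.

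A score at scale $r$ has gradient of norm at most $4/(\sqrt d\,r)$ and Hessian of norm $\mathcal O(1/(dr^2))$. Also, $P_l$ equals $(1-\chi(t))P^-+\chi(t)P^+$ plus $r_l^2$ times a fixed smooth function of at most four scores of levels $l$ and $l-1$. Let $\Gamma_l$ and $L_l$ be the suprema of $\|\nabla P_l\|$ and $\|\nabla^2P_l\|$ over all points and instances. The product rule gives
\[
\Gamma_l\le\Gamma_{l-1}+\mathcal O\Big(\frac{r_l}{\sqrt d}\Big),\qquad
L_l\le L_{l-1}+\mathcal O\Big(\frac{\Gamma_{l-1}}{\sqrt d\,r_l}+\frac1d\Big).
\]
Hence $\Gamma_l=\mathcal O(r_l/\sqrt d)$ and $L_m=\mathcal O(m/d)$. The function
\[
F(x)=\tfrac12\|x\|^2+\tfrac d4P_m(x),
\]
with $f=F+g$, therefore satisfies the first statement for large $C$.

\smallskip\noindent\textit{Step 3: local minimizers.} We prove the following by induction on $l\ge1$. If $\theta\ge0$ is a constant and all eigenvalues of $\nabla^2(P_l-\theta Q_l)$ exceed $-8/d$ at a point, then $t'\le0.1$ there, and so $Q_l=1$. The hypothesis passes to principal submatrices. Note also that $P_l-\theta Q_l$ depends on $y_l$ only through $t$, and on $y_l'$ only through $t'$.

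If $t\in[0.2,0.3]$, the partial derivative in $t$ is at least $cr_l^2-2\|\chi'\|_\infty r_l^2=r_l^2$. This contradicts \eqref{eq:neg}.

If $t>0.3$, then as a function of the lower blocks, $P_l-\theta Q_l$ equals $P^--r_l^2(1-t)Q^-$ plus a constant. So $Q^-=1$, by induction or by definition when $l=1$. The partial derivative in $t$ is again at least $r_l^2$, which contradicts \eqref{eq:neg}.

Therefore $t<0.2$, and the same induction gives $Q^+=1$. The partial derivative in $t'$ is then $r_l^2-\theta\chi'(t')\ge r_l^2$, and \eqref{eq:neg} forces $t'\le0.1$. This completes the induction.

Call the set where a key has score at most $1/2$ its \emph{zone}. At a local minimizer of any $F_w$ we have $\nabla^2P_m\succeq-(4/d)I_n$, so the key $\kappa'$ of level $m$ has score at most $0.1$. This score is Lipschitz with constant $4/\sqrt d\le0.4$. Every point within distance $1$ of a local minimizer thus lies in the zone of that key.

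\smallskip\noindent\textit{Step 4: keys are revealed one at a time.} Order the $2^{m+1}-2$ keys recursively: first those of $P^-$, then $\kappa$, then those of $P^+$, then $\kappa'$. Apart from its appearances inside $\chi$ and $\eta$, each score occurs once in the expanded formula for $P_m$, in a factor $1-t$ or $1-t'$.

For every key but the first, this factor is multiplied by $\chi$ of the score of the preceding key. At levels $l\ge2$, that multiplier is $Q^-$ or $Q^+$. For a key $\kappa'$ of level $1$, it is $\chi(t)$. For a key $\kappa$ of level $1$, it is the factor $\chi(t)$ of the smallest enclosing instance whose part $P^+$ contains this key.

Let $P^{[j]}$ be obtained from $P_m$ by replacing $\chi$ and $\eta$ with $0$ for all keys of index at least $j$. By the above, $P^{[j]}$ depends only on the first $j$ keys. It agrees with $P_m$ on the open set outside the zones of the keys of index at least $j$.

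Fix the random choices of the algorithm and answer its $j$th query using $P^{[j]}$. Treat the output as one more query. The $j$th query then depends only on the first $j-1$ keys. By Hoeffding's inequality, it lies in the zone of a given key of index at least $j$ with probability at most $e^{-d/18}$. The probability that this happens for some query and some such key is at most
\[
(2^m+1)(2^{m+1}-2)\,e^{-50m/18}\le4^{1-m}.
\]
Otherwise the run coincides with the run on $F$. Since $2^m+1\le2^{m+1}-2$, the output then lies outside the zone of the last key, and Step 3 applies. \qed
\end{proof}

\noindent In this family $g$ is quadratic, and $f$ can be moved into the term $\psi$. Hence Theorem \ref{th:box} does not extend to an arbitrary convex $\psi$ accessed through its values and derivatives.

\section{Adaptive MT-DC algorithm}
Choosing $T$ in Theorem \ref{th:smooth} requires an upper bound on $\Delta$. This can be avoided, because the test \eqref{eq:test} involves only $M$, $\sigma$ and $T$.

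\begin{center}
\fbox{\parbox{11.4cm}{
\textbf{Algorithm AMT-DC}

\smallskip
For $T=1,2,4,\dots$ do:
\begin{enumerate}
\item Run MT-DC with the step \eqref{eq:cubic} for the given $v$.
\item If $x_N$ passes \eqref{eq:test}, with $r$ and $\lambda$ from \eqref{eq:param}, stop and return $x_N$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{th:adaptive}
Under the assumptions of Theorem \ref{th:smooth}, AMT-DC stops almost surely, and its output satisfies the second statement of that theorem. Its total number $W$ of cubic steps satisfies
\[
\Prob(W>t)\le27\Lambda\,t^{-1/4}\qquad\forall t\ge8 .
\]
\end{theorem}
\begin{proof}
Let $T$ be the largest power of two with $4T\le t$, so that $T>t/8$. The rounds up to and including this one take at most $4T$ steps. So $W>t$ implies that this round fails the test. By Theorem \ref{th:smooth}, this has probability at most $16\Lambda(t/8)^{-1/4}\le27\Lambda t^{-1/4}$. \qed
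\end{proof}

\noindent Integrating this tail gives $\E\,W^{1/8}=\mathcal O(1+\sqrt\Lambda)$. A polynomial bound on a fixed moment is the notion of polynomial smoothed complexity used in \cite{BeiVoc}.

\section{Conclusions}
After a Gaussian perturbation of the linear term, a strict local minimizer of a DC function with Lipschitz Hessian can be located in polynomially many cubic regularized steps and then refined quadratically. With only Lipschitz gradients this is impossible. The guarantees concern the perturbed problem and use the moving tilt; we make no claim about the unmodified HO-DC algorithm. Two questions remain open: whether the quasi-polynomial bound of Theorem \ref{th:box} can be made polynomial, and what the best power of $\Lambda$ is in Theorem \ref{th:smooth}.

\begin{thebibliography}{99}
\bibitem{AbbKleZam} H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, \emph{On the rate of convergence of the difference-of-convex algorithm (DCA)}, arXiv:2109.13566, 2021.
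\bibitem{AhmZha} A.A. Ahmadi and J. Zhang, \emph{On the complexity of finding a local minimizer of a quadratic function over a polytope}, Mathematical Programming, 195, 2022.
\bibitem{BeiVoc} R. Beier and B. V\"ocking, \emph{Typical properties of winners and losers in discrete optimization}, SIAM Journal on Computing, 35, 2006.
\bibitem{BelPar} C. Beltr\'an and L.M. Pardo, \emph{Fast linear homotopy to find approximate zeros of polynomial systems}, Foundations of Computational Mathematics, 11, 2011.
\bibitem{BurCuc} P. B\"urgisser and F. Cucker, \emph{On a problem posed by Steve Smale}, Annals of Mathematics, 174, 2011.
\bibitem{Car} Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, \emph{Lower bounds for finding stationary points I}, Mathematical Programming, 184, 2020.
\bibitem{CorCar} D. Cortild and C. Cartis, \emph{From worst-case to smoothed complexity in continuous optimization}, arXiv:2611.14282, 2026.
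\bibitem{DevLugNeu} L. Devroye, G. Lugosi and G. Neu, \emph{Prediction by random-walk perturbation}, Conference on Learning Theory, 2013.
\bibitem{DruIofLew} D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, \emph{Generic minimizing behavior in semialgebraic optimization}, SIAM Journal on Optimization, 26, 2016.
\bibitem{DruLew} D. Drusvyatskiy and A.S. Lewis, \emph{Generic nondegeneracy in convex optimization}, arXiv:1005.1082, 2010.
\bibitem{EtsRog} M. Etscheid and H. R\"oglin, \emph{Smoothed analysis of local search for the maximum-cut problem}, ACM Transactions on Algorithms, 13, 2017.
\bibitem{Fea} J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, \emph{The complexity of computing KKT solutions of quadratic programs}, arXiv:2311.13738, 2023.
\bibitem{FenYua} Z. Feng and Y. Yuan, \emph{A perturbed DCA for computing d-stationary points of nonsmooth DC programs}, arXiv:2601.02084, 2026.
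\bibitem{Ge} R. Ge, F. Huang, C. Jin and Y. Yuan, \emph{Escaping from saddle points: online stochastic gradient for tensor decomposition}, Conference on Learning Theory, 2015.
\bibitem{GraToi} S. Gratton and Ph.L. Toint, \emph{Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof}, arXiv:2601.15970, 2026.
\bibitem{HuaSel} B. Huang and M. Sellke, \emph{Strong low degree hardness for stable local optima in spin glasses}, preprint, 2025.
\bibitem{LeHuyPha} H.A. Le Thi, V.N. Huynh and T. Pham Dinh, \emph{Convergence analysis of difference-of-convex algorithm with subanalytic data}, Journal of Optimization Theory and Applications, 179, 2018.
\bibitem{Nec} I. Necoara, \emph{Higher-order tensor methods for minimizing difference of convex functions}, arXiv:2401.05063, 2024.
\bibitem{NesPol} Yu. Nesterov and B.T. Polyak, \emph{Cubic regularization of Newton method and its global performance}, Mathematical Programming, 108, 2006.
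\bibitem{Niu} Y.-S. Niu, \emph{On the convergence analysis of DCA}, arXiv:2211.10942, 2022.
\bibitem{PhaLe} T. Pham Dinh and H.A. Le Thi, \emph{Convex analysis approach to d.c. programming: theory, algorithms and applications}, Acta Mathematica Vietnamica, 22, 1997.
\bibitem{SpiTen} D.A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, Journal of the ACM, 51, 2004.
\bibitem{YomCom} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}

\end{document}
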